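\documentclass{article}
\usepackage{fullpage,amsthm,amsmath,amssymb}
\usepackage[T1]{fontenc}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}

\newcommand{\dirfix}{\textsf{DirFix}}
\newcommand{\ufix}{\textsf{UFix}}
\newcommand{\fix}{\textsf{Fix}}
\newcommand{\cc}[1]{\textsf{#1}}
\newcommand{\Obs}{\mathit{Obs}}
\newcommand{\Bad}{\mathit{Bad}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\M}{\mathcal{M}}

\title{Foggy Windows with Large Weights and Large Sizes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Fixed window mean-payoff objectives ask that the average weight reach a
threshold within $\ell$ steps of every position of a play, or of all but
finitely many positions. Hunter, P\'erez and Raskin showed that three such
objectives are decidable in games with partial observation. They proved
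\cc{EXP}-completeness for polynomially bounded $\ell$, and for the two
prefix-independent objectives they also needed polynomially bounded weights.
In this paper, we remove both restrictions. With weights in binary, all three
problems are \cc{EXP}-complete if $\ell$ is in unary, and \cc{2EXP}-complete if
$\ell$ is in binary. For blind games they are \cc{PSPACE}-complete and
\cc{EXPSPACE}-complete, respectively. The lower bounds hold for weights in
$\{-1,0,1\}$. Those for binary $\ell$ hold even on a single fixed arena, with
only the threshold and the window size as input.
\end{abstract}

\section{Introduction}

In a \emph{mean-payoff game}~\cite{em79}, two players, Eve and Adam, build an
infinite path in a weighted graph. Eve chooses actions, Adam chooses edges that
carry those actions, and Eve wants the long-run average weight to meet a
threshold. When Eve stands for a controller, she usually sees only part of the
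current state. With such \emph{partial observation}, it is undecidable whether
she wins~\cite{ddgrt10}.

\emph{Window mean-payoff objectives}, due to Chatterjee, Doyen, Randour and
Raskin~\cite{cdrr15}, require the threshold to be met within a window of at
most $\ell$ steps that slides along the path. Hunter, P\'erez and
Raskin~\cite{hpr} carried them over to partial observation. There they give rise
to a direct objective, \dirfix, and two prefix-independent ones, \fix\ and
\ufix. Assuming that $\ell$ is polynomially bounded, these authors proved that
\dirfix\ games are \cc{EXP}-complete. They also solved \fix\ and \ufix\ games in
time exponential in the size of the arena \emph{and in the largest absolute
weight $W$}~\cite[Theorems 3, 5 and 6]{hpr}. The latter two algorithms are
doubly exponential when weights are in binary, and all three are doubly
exponential when $\ell$ is in binary. Window mean-payoff objectives have since
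been studied in fully observable stochastic models~\cite{bdor,dgg23,gg26}. To
our knowledge, the bounds of~\cite{hpr} are still the best ones for games with
partial observation.

In this paper we show that the second exponential is avoidable for large
weights and unavoidable for large windows. Write $n$ for the number of states
and $m$ for the number of action--observation pairs (at least $2$). Our
contributions, compared with~\cite{hpr} in Table~\ref{tab}, are the following.
\begin{itemize}
\item First, we solve \fix\ and \ufix\ games in time
  $2^{O(n\log n+\ell\log m)}$ times a polynomial in the binary size of the arena
  and threshold (Theorems~\ref{thm:fix} and~\ref{thm:ufix}). The weights no
  longer occur in the exponent. Both problems are therefore \cc{EXP}-complete for
  binary weights and unary $\ell$. The B\"uchi automaton that we determinize has
  $4n$ states, where those of~\cite{hpr} have order $nW\ell^2$ and $n^2W\ell^2$
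  states.
\item Second, we prove that all three objectives are \cc{2EXP}-complete for
  binary $\ell$, already for threshold $0$, weights in $\{-1,0,1\}$ and two
  observations. We also classify blind games (Theorem~\ref{thm:main}).
\item Third, we determine how hard a single arena can be. The sets
  $\{N\ge4 : \text{Eve wins with threshold $-1/N$ and window size $N$}\}$
  defined by arenas are exactly the sets of integers $N\geq 4$ decidable in time
  $2^{O(N)}$ (Theorem~\ref{thm:spec}). This gives an unconditional exponential
  lower bound in $\ell$.
\item Finally, memory $2^{O(n\log n+\ell\log m)}$ suffices for Eve. For \fix\
  and \ufix, neither term of this exponent can be improved by more than a
  constant factor (Theorem~\ref{thm:mem}).
\end{itemize}

\begin{table}[ht]
\centering
\begin{tabular}{l|ccc}
 & $\ell$, weights unary & $\ell$ unary, weights binary & $\ell$ binary\\
\hline
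\dirfix, from~\cite{hpr} & \cc{EXP}-c. & \cc{EXP}-c. &
  \cc{EXP}-hard, in \cc{2EXP}\\
\fix, \ufix, from~\cite{hpr} & \cc{EXP}-c. & \cc{EXP}-hard, in \cc{2EXP} &
  \cc{EXP}-hard, in \cc{2EXP}\\
\hline
All three, here & \cc{EXP}-c. & \cc{EXP}-c. & \cc{2EXP}-c.\\
All three, blind, here & \cc{PSPACE}-c. & \cc{PSPACE}-c. & \cc{EXPSPACE}-c.
\end{tabular}
\caption{Deciding whether Eve wins (``c.'' stands for complete).}
\label{tab}
\end{table}

Several ingredients are borrowed. From~\cite{hpr} we take the use of observers
(see also~\cite{cd10}), the preprocessing of a play by a deterministic machine,
and the description of \ufix\ by merging paths. Storing the last $\ell$ moves is
a familiar device under full observation (see, e.g.,~\cite{dgg24}), and
summarizing a word by relations on states goes back to B\"uchi~\cite{buchi62}.
Our reductions check a computation by comparing cells at a fixed distance, as
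in~\cite{ms72}, at a place hidden from Eve, as in~\cite{reif84}. The factorial
memory bound adapts arguments for Muller and Streett games~\cite{djw97,horn05}.

\section{Preliminaries}

\paragraph*{Weighted game arenas.}
An \emph{arena} is a tuple $G=\langle Q,q_I,\Sigma,\Delta,w,\Obs\rangle$. It
consists of finite sets $Q$ of states and $\Sigma$ of actions, an initial state
$q_I$, transitions $\Delta\subseteq Q\times\Sigma\times Q$, weights
$w:\Delta\to\mathbb Z$, and a partition $\Obs$ of $Q$ into \emph{observations}.
Every state has at least one outgoing transition for each action. The arena is
\emph{blind} if $|\Obs|=1$.\footnote{In~\cite{hpr}, $\{q_I\}$ is required to be
an observation. We drop this convention, which conflicts with blindness. It can
be restored by adding a copy of $q_I$ with its own observation, seen only at
time $0$.} We put $n=|Q|$, $A=\Sigma\times\Obs$, $m=\max\{2,|A|\}$ and
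$W=\max_{e\in\Delta}|w(e)|$.

\paragraph*{Paths, plays and strategies.}
Let $u=(\sigma_0,o_1)(\sigma_1,o_2)\cdots$ be a finite or infinite word over
$A$. A \emph{$u$-path} is a sequence $\pi=q_0\sigma_0q_1\sigma_1\cdots$ with
$(q_t,\sigma_t,q_{t+1})\in\Delta$ and $q_{t+1}\in o_{t+1}$ for all $t$. We write
$w(\pi[s..t])$ for the total weight between $q_s$ and $q_t$. A
\emph{concretization} of $u$ is a $u$-path that starts in $q_I$, and a
\emph{play} is an infinite word that has a concretization.

A \emph{strategy} of Eve maps finite prefixes of plays to actions. A play is
\emph{consistent} with it if each action is the one prescribed for the preceding
prefix. A strategy has \emph{memory $\mu$} if it is given by a machine with
$\mu$ states in which the current state and the current observation determine
the action and the next state. An \emph{objective} is a set $V$ of plays. Eve
\emph{wins} $V$ if she has a strategy all of whose consistent plays are in $V$.

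\paragraph*{Observers.}
Let $|G|$ be the size of $G$ with weights in binary. A parity condition holds if
the least priority seen infinitely often is even. An \emph{observer of width $h$}
for $V$, where $h\ge n+\log m$, is a deterministic parity automaton over $A$
such that:
\begin{itemize}
\item it accepts a play if and only if the play is in $V$;
\item its states are strings of $h$ bits, and it has at most $h$ priorities;
\item successors and priorities are computable in time $(|G|+h)^{O(1)}$ and
  space $O(h)+(|G|+\log h)^{O(1)}$.
\end{itemize}
The next lemma is the usual knowledge construction~\cite{reif84,cd10}, with its
cost made explicit.

\begin{lemma}\label{lem:obs}
Given an observer of width $h$ for $V$, one can decide whether Eve wins $V$ in
time $2^{O(h)}|G|^{O(1)}$. If she wins, memory $2^{O(h)}$ suffices. For blind
arenas the problem is decidable in nondeterministic space
$O(h)+(|G|+\log h)^{O(1)}$.
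\end{lemma}

\begin{proof}
Consider the perfect-information parity game on pairs $(S,x)$, where
$\emptyset\ne S\subseteq Q$ and $x$ is a state of the observer. Initially
$S=\{q_I\}$. Eve picks $\sigma$, and Adam picks an observation $o$ that contains
a $\sigma$-successor of a state of $S$. Then $S$ becomes the set of all such
successors in $o$, and the observer reads $(\sigma,o)$. By K\"onig's lemma the
words produced are exactly the plays of $G$. Hence Eve wins this game if and only
if she wins $V$.

Parity games with $v$ vertices and at most $\log v$ priorities are solvable in
polynomial time~\cite{cjkls17}. Ours has $2^{O(h)}$ vertices and can be padded to
have at least $2^h$, which gives the time bound. Parity games are positionally
determined~\cite{ej91}, so Eve need only remember the previous pair $(S,x)$. In
a blind arena Adam has no choice, and it suffices to guess, step by step, a
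reachable cycle whose least priority is even.
\end{proof}

\section{Fixed Window Objectives}

Fix a threshold $\nu\in\mathbb Q$ and a window size $\ell\ge1$. Position $t$ is
\emph{bad} on a path $\pi$ if $\pi$ has at least $t+\ell$ transitions and
\[
  w(\pi[t..t+j])<\nu j\qquad\text{for all }1\le j\le\ell .
\]
In these terms, the objectives of~\cite{hpr} are the following sets of plays.
\begin{align*}
\dirfix(\nu,\ell)&=\{\psi:\text{no concretization of $\psi$ has a bad position}\},\\
\ufix(\nu,\ell)&=\{\psi:\text{only finitely many positions are bad on some
  concretization of $\psi$}\},\\
\fix(\nu,\ell)&=\{\psi:\text{each concretization of $\psi$ has only finitely
  many bad positions}\}.
\end{align*}
Clearly $\dirfix\subseteq\ufix\subseteq\fix$. If $\nu=a/b$ with $b>0$, replacing
$w$ by $bw-a$ and $\nu$ by $0$ leaves the bad positions unchanged. We call this
\emph{normalizing}, and in complexity bounds $|G|$ is the size of the normalized
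arena.

\subsection{Complexity of the objectives}

\begin{theorem}\label{thm:main}
Let $V$ be one of \dirfix, \ufix\ and \fix. Given an arena with weights in
binary, a threshold $\nu$ in binary and a window size $\ell$, deciding whether
Eve wins $V(\nu,\ell)$ is
\begin{enumerate}
\item \cc{EXP}-complete if $\ell$ is in unary, and \cc{2EXP}-complete if $\ell$
  is in binary;
\item for blind arenas, \cc{PSPACE}-complete if $\ell$ is in unary, and
  \cc{EXPSPACE}-complete if $\ell$ is in binary.
\end{enumerate}
All four lower bounds hold for $\nu=0$, weights in $\{-1,0,1\}$ and at most two
observations.
\end{theorem}

Enlarging the window can only help Eve, so the problem is trivial if both the
arena and the threshold are fixed. This changes once the threshold varies with
the window. The \emph{$V$-spectrum} of an arena is the set of integers $N\ge4$
for which Eve wins $V(-1/N,N)$.

\begin{theorem}\label{thm:spec}
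Let $V$ be one of \dirfix, \ufix\ and \fix, and let $X\subseteq\{4,5,\dots\}$.
\begin{enumerate}
\item $X$ is the $V$-spectrum of an arena if and only if $N\in X$ is decidable
  in deterministic time $2^{O(N)}$.
\item $X$ is the $V$-spectrum of a blind arena if and only if $N\in X$ is
  decidable in nondeterministic space $O(N)$.
\end{enumerate}
In both cases the arena can be chosen independently of $V$, with weights in
$\{-1,0,1\}$ and at most two observations.
\end{theorem}

The lower bounds in Theorem~\ref{thm:main} and the ``if'' directions of
Theorem~\ref{thm:spec} are proved next. The other halves follow from
Sections~\ref{sec:dir}--\ref{sec:ufix}.

\subsection{Lower bounds}

A window objective is made of inequalities. Nevertheless, it can test that two
events are at an exact distance: the threshold excludes larger distances and the
window size excludes smaller ones. This lets us forbid any regular set of factors
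of a prescribed length.

Let $O$ be $\{0\}$ or $\{0,1\}$, let $L\subseteq(\Sigma\times O)^*$, and let
$N\ge4$. A \emph{fault} of an infinite word $a_0a_1\cdots$ is a position $t$
such that $a_t\cdots a_{t+N-1}\in L$.

\begin{lemma}\label{lem:gadget}
From a deterministic finite automaton (DFA) for $L$ one can build, in polynomial
time, an arena $G_L$ with observations indexed by $O$ and weights in
$\{-1,0,1\}$, in which every word of $(\Sigma\times O)^\omega$ is a play. For
every $N\ge4$, a play with no fault is in $\dirfix(-1/N,N)$, and a play with
infinitely many faults is not in $\fix(-1/N,N)$.
\end{lemma}

\begin{proof}
Let the DFA be complete, with states $P$, initial state $p_0$ and transition
function $\delta$. The states of $G_L$ are the pairs $(s,b)$ with
$s\in P\uplus\{\mathit{idle},c_1,c_2\}$ and $b\in O$. The observation of $(s,b)$
is $b$, and the initial state is $(\mathit{idle},0)$. On action $\sigma$, the
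second component may change to any $b\in O$. With $a=(\sigma,b)$ and $p\in P$,
the first component changes by one of the following rules, labelled with their
weights:
\begin{gather*}
\mathit{idle}\xrightarrow{0}\mathit{idle},\qquad
\mathit{idle}\xrightarrow{-1}\delta(p_0,a),\qquad
p\xrightarrow{0}\delta(p,a),\\
p\xrightarrow{-1}c_1\ \text{ if $\delta(p,a)$ is accepting},\qquad
c_1\xrightarrow{+1}c_2,\qquad c_2\xrightarrow{+1}\mathit{idle}.
\end{gather*}
Staying idle concretizes every word. An excursion from $\mathit{idle}$ has
weights $-1,0,0,\dots$, in which case we put $k=\infty$, or weights
\[
  -1,\ \underbrace{0,\dots,0}_{k},\ -1,\ +1,\ +1 .
\]
The latter is possible exactly when the first $k+2$ letters read form a word of
$L$.

Since weights are integers, a position is bad if and only if the sum of the next
$j$ weights is at most $-1$ for $1\le j<N$ and at most $-2$ for $j=N$. So the
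weight at a bad position is $-1$. It is not the second $-1$ of an excursion,
which is followed by $+1$. For the first $-1$ there are three cases.
\begin{itemize}
\item If $k\ge N-1$ or $k=N-3$, the sum of the first $N$ weights is $-1$.
\item If $k\le N-4$, the sum of the first $k+4\le N$ weights is $0$.
\item If $k=N-2$, the first $N$ sums are $-1,\dots,-1,-2$.
\end{itemize}
Thus the bad positions are the starts of excursions with $k=N-2$, and each of them
is a fault. If there are infinitely many faults, choose infinitely many at
distance at least $N+2$ from each other. One concretization can start such an
excursion at all of them.
\end{proof}

We now encode computations. By a \emph{machine} we mean an alternating Turing
machine that works within the $|x|+2$ cells holding its input $x$ and two end
markers. Every non-halting configuration has two successors, numbered $0$ and
$1$ and possibly equal. All computation paths from initial configurations are
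finite. By~\cite{cks81}, together with tape compression and a step counter,
machines accept exactly the languages decidable in deterministic time
$2^{O(|x|)}$. Machines without universal states accept exactly those decidable in
nondeterministic space $O(|x|)$.

The objective \fix\ lets Eve cheat finitely often, so she cannot be forced to
start from the right configuration. We therefore make the simulation restart by
itself.

\begin{proposition}\label{pro:sim}
Fix a machine $\M$. Let $I$ be a set of inputs, given by a DFA, with at most one
word of each length. One can build, in polynomial time, an arena with weights in
$\{-1,0,1\}$ and at most two observations such that, for all $x\in I$ and
$N=|x|+4$:
\begin{itemize}
\item if $\M$ accepts $x$, then Eve wins $\dirfix(-1/N,N)$;
\item if $\M$ rejects $x$, then Eve does not win $\fix(-1/N,N)$.
\end{itemize}
The arena is blind if $\M$ has no universal states.
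\end{proposition}

\begin{proof}
\emph{Rows.} Write configurations with one letter per cell, over an alphabet $C$
of $K$ letters, with the control state attached to the scanned cell. For
$b\in\{0,1\}$, let $c\vdash_bc'$ hold if $c$ is a configuration and one of the
following is true: $c$ is existential and $c'$ is one of its successors; $c$ is
universal and $c'$ is its successor number $b$; or $c$ is halting and accepting
and $c'=c$.

Let $\Gamma=C\times\{0,\dots,K-1\}$. A \emph{row} of width $d$ is a word of
$\Gamma^d$. We read it as a pair $(c,z)$, with $c\in C^d$ and a counter
$0\le z<K^d$ written in base $K$. For rows of width $d$, let
$(c,z)\to_b(c',z')$ hold if
\begin{itemize}
\item[(i)] $z<K^d-1$, $z'=z+1$ and $c\vdash_bc'$; or
\item[(ii)] $z=K^d-1$, $z'=0$ and $c'$ is the initial configuration on a word of
  $I$.
\end{itemize}
Denote by $[u,v]\in(\Gamma\times\Gamma)^*$ the letterwise pairing of two rows of
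equal width. Let $T_b$ be the set of all $[u,v]$, of any width, with $u\to_bv$. A
finite automaton can check a machine step and an increment, so $T_b$ has a DFA of
size polynomial in that of the DFA for $I$.

\emph{The arena.} Let $\Sigma=(\Gamma\times\Gamma)\uplus\{\#\}$. Let $O=\{0\}$ if
$\M$ has no universal states, and $O=\{0,1\}$ otherwise. Call a word
$(\sigma_1,b_1)\cdots(\sigma_r,b_r)$ with $r\ge2$ \emph{correct} if
\begin{itemize}
\item[(a)] $\sigma_1=\sigma_r=\#$ and $\sigma_2\cdots\sigma_{r-1}\in T_{b_1}$; or
\item[(b)] neither $\sigma_1$ nor $\sigma_r$ is $\#$, exactly one $\#$ lies
  between them, and the second component of $\sigma_1$ is the first component of
  $\sigma_r$.
\end{itemize}
The set $L$ of words that are not correct has a DFA of polynomial size. Our arena
is $G_L$. It depends only on $\M$ and $I$.

Fix $x\in I$, and put $d=|x|+2$ and $N=d+2$. Consider plays whose actions are
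\begin{equation}\label{eq:form}
  \#[u_0,u_1]\,\#[u_1,u_2]\,\#[u_2,u_3]\cdots
  \qquad\text{with } u_i\in\Gamma^d \text{ and } u_i\to_{b_i}u_{i+1},
\end{equation}
where $b_i$ is the observation paired with the $\#$ in front of $[u_i,u_{i+1}]$.
Such a play has no fault. Conversely, a play with finitely many faults has a
suffix of this form. Indeed, after the last fault every factor of length $N$ is
correct, so some $\#$ occurs. By~(a), each $\#$ from there on is followed by a
word of $T_b$ of length $d$, for the observation $b$ paired with it, and then by
another $\#$. By~(b), the second row of each pair is the first row of the next.

Let $c_x$ be the initial configuration on $x$. Call a configuration reachable
from $c_x$ \emph{successful} if $\M$ accepts from it.

\emph{Suppose that $\M$ accepts $x$.} Eve plays as in~\eqref{eq:form}, with
$u_0=(c_x,0)$. She learns $b_i$ before she must write $[u_i,u_{i+1}]$. If the
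configuration in $u_i$ is successful, then~(i) or~(ii) gives her a row $u_{i+1}$
whose configuration is successful too. So she can continue forever, and by
Lemma~\ref{lem:gadget} she wins $\dirfix(-1/N,N)$.

\emph{Suppose that $\M$ rejects $x$.} For a row $u=(c,z)$ with $c$ universal,
reachable and unsuccessful, let $\beta(u)$ be the number of an unsuccessful
successor of $c$. For other rows let $\beta(u)=0$. Adam answers a $\#$ with
$\beta(v)$ if the previous $d$ actions spell some $[u,v]$. In all other cases he
answers $0$.

Take any strategy of Eve, and assume that the resulting play has finitely many
faults. Then it has a suffix of the form~\eqref{eq:form}, with $b_i=\beta(u_i)$
for $i\ge1$. The counter eventually wraps around, so $u_i=(c_x,0)$ for some
$i\ge1$. From there the rows follow a computation path of unsuccessful
configurations. No configuration repeats on a computation path, and there are
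fewer than $K^d$ configurations. Hence a rejecting halting configuration is
reached with counter at most $K^d-2$. Neither~(i) nor~(ii) applies to that row, a
contradiction. So the play has infinitely many faults and is not in
$\fix(-1/N,N)$.
\end{proof}

The ``if'' directions of Theorem~\ref{thm:spec} follow by taking $I=1^*$ and a
machine for $\{1^{N-4}:N\in X\}$, without universal states in the blind case.

\begin{corollary}\label{cor:fixed}
For each of the three objectives, the following hold with weights in
$\{-1,0,1\}$ and at most two observations.
\begin{enumerate}
\item There is an arena whose spectrum, written in binary, is
  \cc{2EXP}-complete. There is a blind arena whose spectrum, written in binary,
  is \cc{EXPSPACE}-complete.
\item For every $c>1$ there is an arena whose spectrum cannot be decided in
  deterministic time $O(c^N)$.
\end{enumerate}
\end{corollary}

\begin{proof}
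For $Y\subseteq\{0,1\}^*$, let $X_Y$ be the set of $N\ge4$ whose binary expansion
is $1y$ with $y\in Y$. With $r=|y|$ we have $2^r\le N<2^{r+1}$.

By padding, there is a \cc{2EXP}-complete $Y$ decidable in time $O(2^{2^r})$, and
an \cc{EXPSPACE}-complete $Y$ decidable in space $O(2^r)$. The corresponding sets
$X_Y$ are decidable in time $2^{O(N)}$ and in space $O(N)$. This proves the first
claim.

For the second, take an integer $e$ with $c\le2^e$. The time hierarchy theorem
gives a set $Y$ decidable in time $O(2^{8e2^r})$ but not in time $O(2^{3e2^r})$.
Then $X_Y$ is decidable in time $2^{O(N)}$, so it is a spectrum. It is not
decidable in time $O(c^N)$, because $c^N\le2^{2e2^r}$.
\end{proof}

Normalizing the threshold $-1/N$ produces weights of order $N$. They can be
traded for a longer window, as we prove in Appendix~\ref{app:unit}.

\begin{lemma}\label{lem:unit}
Let $G$ be an arena and let $k\ge1$ be least with $W\le2^k$. One can build, in
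time polynomial in $|G|$, an arena $G'$ with weights in $\{-1,0,1\}$ and the same
number of observations, such that for every $\ell$ and each of the three
objectives $V$, Eve wins $V(0,\ell)$ in $G$ if and only if she wins
$V(0,2^k\ell)$ in $G'$.
\end{lemma}

\begin{proof}[Proof of the lower bounds in Theorem~\ref{thm:main}]
For binary $\ell$, take an arena from the first part of
Corollary~\ref{cor:fixed}. Given $N$, normalize the threshold $-1/N$ and apply
Lemma~\ref{lem:unit}. This takes time polynomial in $\log N$.

For unary $\ell$, fix a machine with an \cc{EXP}-complete language or, in the
blind case, a machine without universal states with a \cc{PSPACE}-complete
language. Both exist by padding. Given $x$, apply Proposition~\ref{pro:sim} with
$I=\{x\}$, normalize, and apply Lemma~\ref{lem:unit}. Here $W\le N+1=|x|+5$, so
the final window size is $O(|x|^2)$.
\end{proof}

We close this section with two lower bounds on memory, proved in
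Appendix~\ref{app:mem}.

\begin{theorem}\label{thm:mem}
\leavevmode
\begin{enumerate}
\item For infinitely many $m$ there is a blind arena with $m$ actions in which,
  for all $N\ge4$, Eve wins $\dirfix(-1/N,N)$ and needs memory at least
  $(m-1)^{(N-2)/4}$ even to win $\fix(-1/N,N)$.
\item For every $k\ge2$ there is an arena with $O(k)$ states, $O(k^2)$ actions
  and two observations in which Eve wins $\ufix(0,1)$ and needs memory at least
  $(k+1)!/2$ even to win $\fix(0,1)$.
\end{enumerate}
\end{theorem}

\section{Solving \dirfix\ games}\label{sec:dir}

From now on the arena is normalized, and we omit the threshold $0$. The
constructions of~\cite{hpr} store the accumulated weights of open windows. We
store the most recent letters of the play instead, and recompute from them
everything that depends on weights.

\begin{theorem}\label{thm:dir}
Whether Eve wins $\dirfix(\ell)$ can be decided in time
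$2^{O(n+\ell\log m)}|G|^{O(1)}$. If she wins, memory $2^{O(n+\ell\log m)}$
suffices.
\end{theorem}

For a finite word $u$ over $A$, let $R(u)\subseteq Q\times Q$ consist of the
pairs of first and last states of $u$-paths. For $u\in A^\ell$, let
$\Bad(u)\subseteq R(u)$ consist of the pairs that arise from $u$-paths on which
position $0$ is bad.

\begin{lemma}\label{lem:dp}
The relations $R(u)$ for $|u|\le\ell$, and $\Bad(u)$ for $|u|=\ell$, are
computable in time $(|G|+\ell)^{O(1)}$ and work space $(|G|+\log\ell)^{O(1)}$.
\end{lemma}

\begin{proof}
The relation $R(u)$ is the composition of the relations of the letters of $u$.
For $\Bad(u)$, write $u=(\sigma_0,o_1)\cdots(\sigma_{\ell-1},o_\ell)$ and fix
$p\in Q$. Consider the paths from $p$ to $q$ on the first $j$ letters whose
nonempty prefixes all have negative weight. Let $d_j(q)$ be their least weight,
or $\infty$ if there are none. Then $d_0(p)=0$ and $d_0(q)=\infty$ for $q\ne p$.
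Moreover,
\[
  d_{j+1}(q)=\min\{d_j(r)+w(r,\sigma_j,q):(r,\sigma_j,q)\in\Delta\}
\]
if $q\in o_{j+1}$ and this minimum is negative, and $d_{j+1}(q)=\infty$
otherwise. We have $(p,q)\in\Bad(u)$ if and only if $d_\ell(q)<\infty$. Only two
vectors $d_j$ are needed at a time, and their finite entries lie between
$-W\ell$ and $0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:dir}]
Call a play \emph{safe} if none of its finite prefixes has a concretization with
a bad position. Safe plays are in $\dirfix(\ell)$. Conversely, suppose that a
prefix consistent with a strategy has such a concretization. As every action is
enabled in every state, this concretization extends to a concretization of some
consistent play. So a strategy wins $\dirfix(\ell)$ if and only if all its
consistent plays are safe.

An observer for the safe plays has a rejecting sink and states $(S,u)$ of even
priority, with $S\subseteq Q$ and $|u|<\ell$. It starts in
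$(\{q_I\},\varepsilon)$. On a letter $a$ it moves to $(S,ua)$ if $|ua|<\ell$.
Otherwise write $ua=a'u'$ with $a'\in A$. If $\Bad(ua)$ meets $S\times Q$, the
observer moves to the sink. If not, it moves to $(S',u')$, where $S'$ is the image
of $S$ under $R(a')$.

When the observer is in $(S,u)$ after reading $\rho u$, the set $S$ consists of
the last states of the concretizations of $\rho$. Hence the sink is reached
exactly on the unsafe plays. By Lemma~\ref{lem:dp} this is an observer of width
$O(n+\ell\log m)$, and Lemma~\ref{lem:obs} applies.
\end{proof}

\section{Solving \fix\ games}\label{sec:fix}

For \fix\ we must detect whether a single concretization has infinitely many bad
positions. We do this with a B\"uchi automaton that records neither the weight
nor the length of a window. To this end, we cut a play $\psi$ into blocks
$u_0u_1u_2\cdots$ of length $\ell$. Position $t$ \emph{lies in block}
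$\lfloor t/\ell\rfloor$. A window that starts in one block is contained in that
block and the next.

For $u,v\in A^\ell$, let $\Bad(u,v)$ consist of the pairs of first and last
states of $uv$-paths with a bad position smaller than $\ell$. For $0\le i<\ell$,
write $uv=x_iy_iz_i$ with $|x_i|=i$ and $|y_i|=\ell$. Composing relations from
left to right,
\[
  \Bad(u,v)=\bigcup_{0\le i<\ell}R(x_i)\,\Bad(y_i)\,R(z_i).
\]
So $\Bad(u,v)$ is computable within the bounds of Lemma~\ref{lem:dp}.

Let $\bar Q=Q\uplus\{\hat q:q\in Q\}$, and call the copies $\hat q$
\emph{marked}. The graph $D(\psi)$ has one copy of $\bar Q$ at each level
$k\ge0$. Its \emph{root} is $q_I$ at level $0$. Its edges from level $k$ to level
$k+1$ are
\[
  E_k=R(u_k)\ \cup\ \{(p,\hat q):(p,q)\in\Bad(u_k,u_{k+1})\}\ \cup\
  \{(\hat q,q):q\in Q\}.
\]
A \emph{branch} is an infinite path from the root.

\begin{lemma}\label{lem:branch}
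\leavevmode
\begin{enumerate}
\item For every branch there is a concretization of $\psi$ that has a bad
  position in block $k$ whenever the branch is marked at level $k+1$.
\item Let $J\subseteq\mathbb N$ contain no two consecutive integers. If one
  concretization of $\psi$ has a bad position in every block $k\in J$, then some
  branch is marked at every level $k+1$ with $k\in J$.
\end{enumerate}
\end{lemma}

\begin{proof}
A branch decomposes into single edges $p\to q$ and pairs of edges
$p\to\hat q\to q$, with $p,q\in Q$. Replace a single edge leaving level $k$ by a
$u_k$-path from $p$ to $q$. Replace a pair leaving level $k$ by a
$u_ku_{k+1}$-path that witnesses $(p,q)\in\Bad(u_k,u_{k+1})$. The concatenation of
these paths is the required concretization.

For the second claim, let $q_0,q_1,\dots$ be the states of the concretization. At
level $k+1$, take the marked copy of $q_{(k+2)\ell}$ if $k\in J$, and take
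$q_{(k+1)\ell}$ otherwise. Since $J$ has no consecutive elements, these nodes
form a branch together with the root.
\end{proof}

Every infinite set of integers has an infinite subset without consecutive
elements. So the lemma gives the following.

\begin{proposition}\label{pro:fix}
A play $\psi$ is not in $\fix(\ell)$ if and only if some branch of $D(\psi)$ has
infinitely many marked nodes.
\end{proposition}

Let $\mathcal N$ be the following B\"uchi automaton. Its letters are the pairs
$(E,F)$ with $F\subseteq E\subseteq\bar Q\times\bar Q$. Its $4n$ states form the
set $\bar Q\times\{0,1\}$. The initial state is $(q_I,0)$, and the accepting
states are those with second component $1$. On $(E,F)$ it can move from $(p,i)$
to $(q,1)$ if $(p,q)\in F$, and to $(q,0)$ if $(p,q)\in E\setminus F$. Thus
$\mathcal N$ accepts $(E_0,F_0)(E_1,F_1)\cdots$ if and only if some branch leaves
level $k$ by an edge of $F_k$ for infinitely many $k$.

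Piterman's construction~\cite[Section 3.2]{piterman07} turns a B\"uchi automaton
with $s$ states into an equivalent deterministic parity automaton with $O(s)$
priorities. Its states are trees encoded by $O(s\log s)$ bits. The successor of a
tree under a letter is computable in polynomial time from the transitions of the
B\"uchi automaton on that letter. Apply this construction to $\mathcal N$, and add
one to all priorities. The resulting automaton $\mathcal D$ accepts exactly the
words that $\mathcal N$ rejects. We only compute its transitions on demand, so its
alphabet is never enumerated.

\begin{theorem}\label{thm:fix}
The objective $\fix(\ell)$ has an observer of width $O(n\log n+\ell\log m)$.
Hence whether Eve wins it can be decided in time
$2^{O(n\log n+\ell\log m)}|G|^{O(1)}$, and if she wins, memory
$2^{O(n\log n+\ell\log m)}$ suffices.
\end{theorem}

\begin{proof}
Let $F_k$ consist of the edges of $E_k$ that enter a marked node. The observer
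stores a state of $\mathcal D$, a priority, and a buffer to which it appends each
letter read. When the buffer reaches length $2\ell$, it holds $u_ku_{k+1}$ for
some $k$. The observer then computes $(E_k,F_k)$, feeds this letter to
$\mathcal D$, adopts the priority of the new state of $\mathcal D$, and deletes
$u_k$ from the buffer. At all other steps it adopts a fixed priority larger than
those of $\mathcal D$.

The observer accepts $\psi$ if and only if $\mathcal N$ rejects
$(E_0,F_0)(E_1,F_1)\cdots$. By Proposition~\ref{pro:fix}, this means
$\psi\in\fix(\ell)$. The buffer takes $O(\ell\log m)$ bits, the rest of the state
takes $O(n\log n+1)$ bits, and there are $O(n)$ priorities. Lemma~\ref{lem:dp}
bounds the cost of a step, and Lemma~\ref{lem:obs} gives the remaining claims.
\end{proof}

\section{Solving \ufix\ games}\label{sec:ufix}

A play can violate \ufix\ although each of its concretizations has only finitely
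many bad positions. By Lemma~\ref{lem:branch}, applied with singletons $J$,
\begin{equation}\label{eq:ufix}
  \psi\notin\ufix(\ell)\iff
  \text{infinitely many marked nodes of $D(\psi)$ lie on branches.}
\end{equation}
In~\cite[Lemma 9]{hpr}, a violation of \ufix\ is witnessed by one concretization
into which infinitely many violating paths merge. The automaton built there
guesses two paths at a time, which squares the number of states. We detect the
merges deterministically, and so can reuse $\mathcal N$.

Let $v$ be a node of $D(\psi)$ that is reachable from the root. Its \emph{stamp}
$\tau(v)$ is the largest level of a marked node on any path from the root to $v$,
including $v$ itself. If there is no such node, $\tau(v)=0$. Stamps never decrease
along edges. An edge $v\to v'$ between reachable nodes is \emph{rising} if
$\tau(v)<\tau(v')$.

\begin{proposition}\label{pro:ufix}
A play $\psi$ is not in $\ufix(\ell)$ if and only if some branch of $D(\psi)$ has
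infinitely many rising edges.
\end{proposition}

\begin{proof}
($\Rightarrow$) Suppose that every branch has finitely many rising edges. Then
the stamps along each branch are eventually constant; call this constant its
\emph{limit}. A branch through a marked node at level $k$ has limit at least $k$.
So by~\eqref{eq:ufix} the limits are unbounded, and we can choose $2n+1$ branches
with distinct limits. At a sufficiently high level their nodes have distinct
stamps, and are therefore distinct. But a level has only $2n$ nodes.

($\Leftarrow$) The stamps along the given branch are unbounded. If one of its
nodes $v$ has stamp $k>0$, some path from the root to $v$ visits a marked node at
level $k$. Following that path to $v$, and the given branch afterwards, shows that
this marked node lies on a branch. Now apply~\eqref{eq:ufix}.
\end{proof}

Stamps are unbounded, but only their order matters. The \emph{profile} of level
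$k$ is the set of its reachable nodes, totally preordered by their stamps. It can
be stored in $O(n\log n+1)$ bits.

\begin{lemma}\label{lem:profile}
From $E_k$ and the profile of level $k$ one can compute, in time polynomial in
$n$, the rising edges of $E_k$ and the profile of level $k+1$.
\end{lemma}

\begin{proof}
A node $v'$ at level $k+1$ is reachable if and only if it has a reachable
predecessor. In that case, if $v'$ is marked, its stamp is $k+1$, which exceeds all
stamps at level $k$. If it is unmarked, its stamp is the largest stamp of a
reachable predecessor. So the reachable marked nodes are tied at the top of the
new preorder, and the other nodes compare as their highest predecessors do. An
edge $v\to v'$ with $v$ reachable is rising if and only if $v'$ is marked or has a
reachable predecessor strictly above $v$.
\end{proof}

\begin{theorem}\label{thm:ufix}
The objective $\ufix(\ell)$ has an observer of width $O(n\log n+\ell\log m)$.
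Hence whether Eve wins it can be decided in time
$2^{O(n\log n+\ell\log m)}|G|^{O(1)}$, and if she wins, memory
$2^{O(n\log n+\ell\log m)}$ suffices.
\end{theorem}

\begin{proof}
Extend the observer of Theorem~\ref{thm:fix} with the profile of the current
level, which initially contains only the root. Let $F_k$ now be the set of rising
edges of $E_k$. By Lemma~\ref{lem:profile}, the observer can compute $F_k$ and
update the profile whenever it computes $E_k$. It is correct by
Proposition~\ref{pro:ufix}, and Lemma~\ref{lem:obs} applies.
\end{proof}

\begin{proof}[End of the proofs of Theorems~\ref{thm:main} and~\ref{thm:spec}]
For each objective we have an observer of width $h=O(n\log n+\ell\log m)$; for
\dirfix, it is an observer of the safe plays. The width is polynomial in the input
if $\ell$ is in unary, and exponential if $\ell$ is in binary.
Lemma~\ref{lem:obs} and Savitch's theorem give the upper bounds of
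Theorem~\ref{thm:main}.

For a fixed arena with threshold $-1/N$ and window size $N$, we have $h=O(N)$,
and the normalized arena has size $O(\log N)$. By Lemma~\ref{lem:obs}, its spectrum
is decidable in time $2^{O(N)}$, and in nondeterministic space $O(N)$ if the arena
is blind.
\end{proof}

Weights enter these algorithms only through $\Bad(u)$. So the same upper bounds
hold for vectors of weights, where, as in~\cite{cdrr15}, a position is bad if it is
bad in some coordinate. It suffices to take the union of the relations $\Bad(u)$
over all coordinates.

\appendix

\section{Proof of Lemma~\ref{lem:unit}}\label{app:unit}

\begin{proof}
We spread each transition of $G$ over a round of $H=2^k$ steps. Eve has to count
these steps, and Adam may secretly check one bit of her counter.

\emph{The clock.} The actions of $G'$ are $\Sigma\uplus\{0,\dots,k-1\}$. Action
$r$ has \emph{rank} $r$, and the actions of $\Sigma$ have rank $k$. Consider a
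$k$-bit counter that starts at $H-1$ and is incremented modulo $H$ after every
step. An action is \emph{legal} if its rank is the number of trailing ones of the
counter. A legal sequence thus consists of rounds of length $H$. Each round is an
action of $\Sigma$ followed by a fixed word, in which each $r<k$ occurs
$2^{k-1-r}$ times.

\emph{Simulating states.} For $q\in Q$ and $c\in w(\Delta)\cup\{0\}$ there is a
state $(q,c)$ with the observation of $q$. A transition $(p,\sigma,q)$ of weight
$c'$ yields a $\sigma$-transition of weight $\sgn(c')$ from each $(p,c)$ to
$(q,c')$. On action $r<k$, the state $(q,c)$ has a loop. Its weight is $\sgn(c)$
if $c\ne0$ and bit $k-1-r$ of $|c|-1$ is $1$, and it is $0$ otherwise. So in a
legal round that simulates weight $c$, the first weight is $\sgn(c)$, all weights
are in $\{0,\sgn(c)\}$, and their sum is $c$.

\emph{Monitors.} For each observation $o$ there is a trap $(\bot,o)$, with a loop
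of weight $-1$ on every action. There are also states $(i,\beta,o)$ for $i<k$ and
$\beta\in\{0,1\}$. All these states have observation $o$. On an action of rank $r$,
the monitor $(i,\beta,o)$
\begin{itemize}
\item keeps $\beta$ if $r<i$;
\item flips $\beta$ if $r=i$ and $\beta=0$, or if $r>i$ and $\beta=1$;
\item moves to a trap otherwise.
\end{itemize}
These transitions have weight $0$. They may change $o$ arbitrarily on actions of
$\Sigma$, and they keep $o$ on the other actions.

Let $o_I$ be the observation of $q_I$. The initial state of $G'$ is a new state
with observation $o_I$. It has copies of the outgoing transitions of $(q_I,0)$ and
of all $(i,1,o_I)$.

While the actions are legal, monitor $i$ holds bit $i$ of the counter and avoids
the traps. It can follow any observations that occur, since observations change
only on actions of $\Sigma$. Suppose that the first illegal action has rank $r$,
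where the legal rank is $r^*$. If $r<r^*$, monitor $r$ enters a trap. If $r>r^*$,
monitor $r^*$ does. Staying in the trap violates \fix. Hence a winning strategy,
for any of the three objectives, plays only legal actions.

\emph{Bad positions.} Let $\pi$ be an infinite path of $G$ with weights
$c_0,c_1,\dots$, and let $\pi'$ be its simulation by legal rounds. We use window
size $\ell$ on $\pi$ and $H\ell$ on $\pi'$.

If $t$ is bad on $\pi$, then $tH$ is bad on $\pi'$. Indeed, the sums starting at
$tH$ are negative after the first step, as $c_t<0$, and at the ends of rounds
$t,\dots,t+\ell-1$. Within a round they are monotone, so they are negative
throughout.

If $t'$ is bad on $\pi'$, then $t=\lfloor t'/H\rfloor$ is bad on $\pi$. Indeed,
the weight at $t'$ is negative, so $c_t<0$ and $w(\pi'[tH..t'])\le0$. For
$1\le j\le\ell$ we have $t'<(t+j)H\le t'+H\ell$, and therefore
\[
  c_t+\dots+c_{t+j-1}=w(\pi'[tH..t'])+w(\pi'[t'..(t+j)H])<0 .
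\]

\emph{Strategies.} Inserting or deleting the clock steps translates between
strategies in $G$ and strategies in $G'$ that play legally. On histories of $G'$
that correspond to no prefix of a play of $G$, Eve plays arbitrary legal actions.
A concretization of a legal play of $G'$ either runs through monitors and has no
bad position, or simulates a concretization of the corresponding play of $G$.
Every concretization in $G$ is simulated in this way. The maps $t\mapsto tH$ and
$t'\mapsto\lfloor t'/H\rfloor$ preserve bad positions, are finite-to-one, and do
not depend on the concretization. So both translations preserve winning, for each
of the three objectives.
\end{proof}

\section{Proof of Theorem~\ref{thm:mem}}\label{app:mem}

\begin{proof}[Proof of the first part]
Apply Proposition~\ref{pro:sim} with $I=1^*$ to a machine without universal
states that accepts every input. By adding unused letters to $C$ we can make $K$
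arbitrarily large. The arena is blind, it has $m=K^4+1$ actions, and Eve wins
$\dirfix(-1/N,N)$ for all $N\ge4$.

In a blind arena, a strategy with memory $\mu$ produces an ultimately periodic
word of period at most $\mu$. If the strategy wins $\fix(-1/N,N)$, this word has
finitely many faults, and so has a suffix of the form~\eqref{eq:form}. In that
suffix the counter cycles through all $K^{N-2}$ values. Hence
$\mu\ge K^{N-2}=(m-1)^{(N-2)/4}$.
\end{proof}

\begin{proof}[Proof of the second part]
\emph{The arena.} Let $Z=\{0,\dots,k\}$ and $\Sigma=Z\times Z$. Apart from the
initial state, the states are pairs $(s,b)$, where $b\in\{0,1\}$ is the
observation. The possible values of $s$, and their moves on action $(x,y)$, are
listed below. Unless stated otherwise, a move has weight $0$ and is available with
either new observation.
\begin{itemize}
\item The state $\mathit{wait}$ moves to itself or to any thread.
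\item A \emph{thread} $z\in Z$ moves to itself. If $z=y$, the new observation
  must be $0$. If $z=x\ne y$ and the new observation is $1$, the weight is $-1$.
\item A \emph{clock} $(g,i)$, with $g\in\{k,k+1\}$ and $0\le i<g$, moves to
  $(g,(i+1)\bmod g)$ if $i\in\{x,y\}$, and to $\mathit{trap}$ otherwise.
\item The state $\mathit{trap}$ moves to itself with weight $-1$.
\end{itemize}
The initial state has observation $0$ and has the moves of $\mathit{wait}$ and of
the clocks $(k,0)$ and $(k+1,0)$. Every infinite word is a play. With threshold $0$
and window size $1$, the bad positions are those of weight $-1$.

To avoid the trap, Eve must \emph{respect the clocks}: her action at time $t$ must
contain both $t\bmod k$ and $t\bmod(k+1)$. Say that a step with action $(x,y)$ and
new observation $1$ \emph{clears} $y$ and, if $x\ne y$, \emph{charges} $x$. If Eve
respects the clocks, a position can be bad on a concretization only if it charges
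some $z$ that is never cleared afterwards. Conversely, a play in which some $z$ is
charged infinitely often and cleared finitely often is not in $\fix(0,1)$.

\emph{Eve wins $\ufix(0,1)$.} She uses a latest appearance record~\cite{gh82},
that is, a list of $Z$ in which each cleared element is moved to the front. At
time $t$ she plays $(x,y)$, where $\{x,y\}=\{t\bmod k,\ t\bmod(k+1)\}$ and $x$ is
not behind $y$ in the list. Each charge of $z$ pushes $z$ back by one place, and
only clearing $z$ moves it forward. So at most $k$ charges of $z$ have no later
clearing of $z$. Hence only finitely many positions are bad on some
concretization.

\emph{The memory bound.} The induction follows the pattern of~\cite{djw97}. Fix a
strategy with memory $\mu$ that wins $\fix(0,1)$. A \emph{node} is a reachable
pair of a memory state and a current observation. There are at most $2\mu$ nodes.
Each node determines an action, and has one outgoing edge for each new
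observation. For $S\subseteq Z$, an \emph{$S$-edge} is an edge whose new
observation is $0$ or whose action is in $S\times S$. We claim that every nonempty
set $Y$ of nodes closed under $S$-edges has at least $|S|!$ elements. For $S=Z$
this gives $2\mu\ge(k+1)!$.

The claim is clear if $|S|\le1$. Otherwise, for $z\in S$, consider the graph on $Y$
formed by the $S$-edges that do not clear $z$. Let $Y_z$ be a bottom strongly
connected component of this graph. It is closed under $(S\setminus\{z\})$-edges,
so $|Y_z|\ge(|S|-1)!$ by induction.

No node of $Y_z$ plays $(z,y)$ with $y\in S\setminus\{z\}$. If one did, its edge
with observation $1$ would lie on a cycle that charges $z$ and never clears it.
Repeating this cycle would give a consistent play outside $\fix(0,1)$.

Now suppose that $Y_y$ and $Y_z$ share a node, with $y\ne z$. From this node,
follow the edges with observation $0$. This path stays in both sets. The strategy
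respects the clocks, so by the Chinese remainder theorem it eventually plays
$(y,z)$ or $(z,y)$ on this path. Both were just excluded. Thus the sets $Y_z$ are
pairwise disjoint, and $|Y|\ge|S|\cdot(|S|-1)!=|S|!$.
\end{proof}

\end{document}
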